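# Spatial Filtering with Decomposable Divergences: Only Combinations of Symmetric KL and Hellinger Always Give CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Common Spatial Patterns (CSP) filters span the subspace on which two zero-mean Gaussian classes have the largest symmetric Kullback-Leibler (KL) divergence. Robust variants of CSP exchange this divergence for another one. We determine which exchanges leave the subspace intact. We consider all divergences $\int F(p,q)\,dx$ with $F$ continuous, nonnegative and zero on the diagonal, maximized over whitened projections. Such a divergence always selects the CSP subspace, for infinitely many numbers of filters, if and only if it is a nonzero linear combination of symmetric KL and squared Hellinger distance. For $f$-divergences, any single number $d\ge2$ of filters forces the same conclusion. Within this family only the multiples of Hellinger stay bounded when an artifact inflates a covariance matrix. Beta divergence can miss CSP by the largest possible margin. For every $\beta>0$ we construct artifact-free models, with many filters, in which the Bayes error is arbitrarily close to $0$ after CSP and arbitrarily close to $1/2$ after beta divergence CSP.

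## 1 Introduction

Motor imagery changes the band power of a few cortical sources, and a Brain-Computer Interface has to find these sources in a multichannel recording. The standard tool is CSP [1], also known as the Fukunaga-Koontz transform [2]. Samek, Blythe, Müller and Kawanabe [3] proved that the CSP subspace maximizes the symmetric KL divergence between the projected classes. To limit the effect of artifacts, they then summed over trials and substituted beta divergence for KL. This raises the question of how far their theorem extends. One would like the substitute to bound the contribution of an artifact, and still to return the CSP subspace when every trial covariance equals its class covariance.

Earlier work treats particular divergences. Kadota and Shepp [4] showed in 1967 that symmetric KL and the Hellinger integral select the same linear observables. The framework of [3] was developed in [5], and was applied to the Bhattacharyya and gamma divergences in [6] and to log-determinant matrix divergences in [7]. See [8] for a review. Dwivedi, Wang and Tajer [9] study optimal projections for five $f$-divergences, and Chen and Kortje [10] study KL with unequal means. All $f$-divergences between centered Gaussians are functions of the generalized eigenvalues [11], but this does not say which eigenvalues they prefer. We know of no earlier converse to the theorems of [3, 4]. The characterizations of divergences in [12, 13] start from axioms such as data processing on finite alphabets.

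In this work we prove the converse. Among decomposable divergences, the two found by Kadota and Shepp span all those that reproduce CSP for infinitely many numbers of filters. We assume no symmetry, convexity, homogeneity or differentiability, and we use only the location of the maximizer for Gaussian classes. Among $f$-divergences, two filters are already enough. The proofs turn a sign symmetry of the CSP ranking into a differential equation for the integrand.

Section 2 states the classification. Section 3 draws its consequence for robustness and shows how badly beta divergence can fail. Section 4 gives a six-filter example and shows that the conditions on the number of filters are needed. Section 5 discusses the scope of the results. The longer proofs are in the appendix.

## 2 Divergences that Reproduce CSP

Let $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ be positive definite $D\times D$ matrices. The CSP filters solve $\boldsymbol\Sigma_1\mathbf w_i=\lambda_i\boldsymbol\Sigma_2\mathbf w_i$ and are sorted by decreasing $\alpha_i=\max\{\lambda_i,1/\lambda_i\}$. As in Theorem 1 of [3], we optimize over whitening followed by orthogonal projection. Thus $\mathbf V\in\mathbb R^{D\times d}$ is *admissible* if $\mathbf V^\top(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)\mathbf V=\mathbf I$.

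A *generator* is a continuous function $F:(0,\infty)^2\to[0,\infty)$ with $F(p,p)=0$. It defines a *decomposable divergence* and an objective,

$$D_F(p\,\|\,q)=\int F(p(x),q(x))\,dx,\qquad \mathcal L_F(\mathbf V)=D_F\big(\mathcal N(0,\mathbf V^\top\boldsymbol\Sigma_1\mathbf V)\,\|\,\mathcal N(0,\mathbf V^\top\boldsymbol\Sigma_2\mathbf V)\big),$$

with values in $[0,\infty]$. This class contains the separable Bregman divergences, the beta and alpha-beta divergences, and their symmetrizations. It also contains every $f$-divergence: take $F=qf(p/q)$ with $f$ convex, and subtract a supporting line so that $f\ge f(1)=0$.

**Definition**: $D_F$ is *exact for $d$ filters* if, for all $D>d$ and all $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ with $\alpha_d>\alpha_{d+1}$, the admissible maximizers of $\mathcal L_F$ are precisely the admissible $\mathbf V$ with $\mathrm{span}(\mathbf V)=\mathrm{span}(\mathbf w_1,\dots,\mathbf w_d)$.

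### 2.1 Classification

Symmetric KL and squared Hellinger distance have the generators

$$F_{kl}=(p-q)\log(p/q),\qquad F_{hel}=(\sqrt p-\sqrt q)^2.$$

**Theorem 1**: For a generator $F$ the following are equivalent.

(i) $D_F$ is exact for infinitely many $d$.

(ii) $D_F$ is exact for every $d\ge1$.

(iii) For some $(a,b)\neq(0,0)$,

$$F=aF_{kl}+bF_{hel},\qquad a\ge0,\quad 4a+b\ge0. \tag{1}$$

**Proof**: See Section 2.2 for (iii)⇒(ii) and the appendix for (i)⇒(iii).

Every other decomposable divergence therefore fails for all sufficiently large $d$. For $f$-divergences the failure starts at two filters at the latest.

**Theorem 2**: If an $f$-divergence is exact for one value $d\ge2$, then its generator has the form (1).

**Proof**: See appendix.

The cone (1) has the extreme rays $F_{hel}$ and $F_{kl}-4F_{hel}$. The latter is also an $f$-divergence [14], with $f''(x)=(x^{-1/2}-x^{-1})^2$. So the requirement of reproducing CSP for infinitely many $d$ implies symmetry, affine invariance and the data processing inequality.

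### 2.2 Reduction to a Sign Symmetry

Call $t=\frac12\log\lambda$ the *contrast* of a source with variance ratio $\lambda$. Throughout, $\theta=\tanh t$ and $\theta_i=\tanh t_i$. After whitening, the two class variances of the source are $(1\pm\theta)/2$. Rotations preserve $D_F$, so

$$\mathcal L_F(\mathbf V)=\Phi(t_1,\dots,t_d),$$

where $t_1,\dots,t_d$ are the contrasts of the projected pair and $\Phi$ is invariant under permutations.

**Lemma 1**: (a) If $\Phi$ is even in each variable and strictly increasing in each $|t_i|$, then $D_F$ is exact for $d$ filters.

(b) If $D_F$ is exact for $d\ge2$ filters, then $\Phi$ is finite and

$$\Phi(t_1,\dots,t_{d-1},\tau)=\Phi(t_1,\dots,t_{d-1},-\tau)\qquad\text{whenever }|\tau|<\min_{i<d}|t_i|. \tag{2}$$

**Proof**: (a) Put $\mathbf P=(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)^{-1/2}$ and $\mathbf M=\mathbf P(\boldsymbol\Sigma_1-\boldsymbol\Sigma_2)\mathbf P$. Write $\mathbf V^\top=\mathbf U\mathbf P$, where $\mathbf U$ has orthonormal rows. The projected values $|\theta_j|$ are the singular values of $\mathbf{UMU}^\top$, and $\sigma_j(\mathbf{UMU}^\top)\le\sigma_j(\mathbf M)$. CSP attains equality for all $j\le d$. It is therefore a maximizer, and every maximizer attains equality too. For a maximizer,

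$$\sum_{j\le d}\sigma_j(\mathbf M)^2=\|\mathbf{UMU}^\top\|_F^2\le\mathrm{tr}(\mathbf{UM}^2\mathbf U^\top)\le\sum_{j\le d}\sigma_j(\mathbf M)^2 .$$

Since $\sigma_d(\mathbf M)>\sigma_{d+1}(\mathbf M)$, the rows of $\mathbf U$ span the top $d$ eigenvectors of $\mathbf M^2$. This is the CSP subspace.

(b) Given any $d$ sources, add $d$ more of larger absolute contrast. The original subspace is not a maximizer, so its value is finite. Next let $\tau\ne0$ and take $d+1$ sources with contrasts $t_1,\dots,t_{d-1},\tau,\tau'$, where $|\tau'|<|\tau|$. Optimality of CSP gives $\Phi(\dots,\tau')\le\Phi(\dots,\tau)$. Let $\tau'\to-\tau$. By Fatou's lemma, $\Phi(\dots,-\tau)\le\Phi(\dots,\tau)$. Exchanging $\tau$ and $-\tau$ gives (2). ∎

For the generators (1), Gaussian integration gives

$$\Phi=2a\sum_i\sinh^2t_i+2b(1-B),\qquad B=\prod_i(\cosh t_i)^{-1/2}\in(0,1].$$

This is even in each variable, and $\partial\Phi/\partial t_i=\theta_i(4a\cosh^2t_i+bB)>0$ for $t_i>0$. Lemma 1(a) now proves (iii)⇒(ii).

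For the converses we use the coordinates $s=\log(pq)$ and $\ell=\log(p/q)$, and the operator

$$\mathsf P=4\partial_\ell^3-\partial_\ell .$$

Both proofs lead from (2) to the hypothesis of the next lemma.

**Lemma 2**: Let $F=e^{s/2}g(\ell)$ be a nonzero generator. If $\mathsf Pg=c\sinh(\ell/2)$ in the sense of distributions for some constant $c$, then $F$ has the form (1).

**Proof**: Since $\mathsf P[\ell\sinh(\ell/2)]=2\sinh(\ell/2)$, the function $g$ is a combination of $1$, $\cosh(\ell/2)$, $\sinh(\ell/2)$ and $\ell\sinh(\ell/2)$. From $g\ge g(0)=0$ we get $g'(0)=0$. Hence

$$g=2a\ell\sinh(\ell/2)+2b(\cosh(\ell/2)-1),$$

which means $F=aF_{kl}+bF_{hel}$. Nonnegativity gives $a\ge0$ as $\ell\to\infty$, and $4a+b\ge0$ as $\ell\to0$. ∎

The converse proofs use only $F\neq0$, the finiteness of $\Phi$, and (2). The derivation of (2) needs only that CSP is *one* of the maximizers. For a nonzero divergence that is finite on Gaussians, the failures in Theorems 1 and 2 are therefore strict: in some model another subspace has a larger objective than CSP. For total variation and Jensen-Shannon divergence, for example, this happens at every $d\ge2$.

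## 3 Hellinger and Beta Divergence CSP

The robustness argument of [3] is that beta divergence stays bounded when one covariance matrix grows and the other is fixed. We need only a weak form of this property. Call $D_F$ *bounded under inflation* if $D_F(\mathcal N(0,\mathbf I)\,\|\,\mathcal N(0,c\mathbf I))$ stays bounded as $c\to\infty$.

**Corollary**: Let $D_F$ be a decomposable divergence that is exact for infinitely many $d$, or an $f$-divergence that is exact for some $d\ge2$. Then $D_F$ is bounded under inflation if and only if it is a positive multiple of squared Hellinger distance.

**Proof**: In (1), the Hellinger term is bounded and the KL term diverges under inflation. ∎

Under these requirements the trial-wise objective of [3] is determined up to scale. For projected trial covariances $\bar{\boldsymbol\Sigma}_1^i,\bar{\boldsymbol\Sigma}_2^i$ it is

$$\sum_i\left(1-\frac{|\bar{\boldsymbol\Sigma}_1^i|^{1/4}\,|\bar{\boldsymbol\Sigma}_2^i|^{1/4}}{\big|\tfrac12(\bar{\boldsymbol\Sigma}_1^i+\bar{\boldsymbol\Sigma}_2^i)\big|^{1/2}}\right).$$

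Each term lies in $[0,1]$, whether a covariance matrix grows or collapses.

### Loss of Information in $\beta$-divCSP

The symmetric beta divergence has the generator $F_\beta=(p^\beta-q^\beta)(p-q)/\beta$. If every trial covariance equals its class covariance, then the $\beta$-divCSP objective of [3] is a multiple of $\mathcal L_{F_\beta}$. Even in this ideal case it can discard nearly all class information.

**Theorem 3**: Let $\beta>0$.

(a) The symmetric beta divergence is not exact for any $d\ge2$.

(b) Let $\Lambda>1$, $D=d+1$, $\boldsymbol\Sigma_2=\mathbf I$ and $\boldsymbol\Sigma_1=\mathrm{diag}(\Lambda,\lambda,\dots,\lambda)$ with $\lambda=1-d^{-3/4}$. For all $d\ge d_0(\beta,\Lambda)$, the first CSP filter is $\mathbf e_1$, while every admissible maximizer of $\mathcal L_{F_\beta}$ spans $\mathbf e_1^\perp$.

(c) In this model, with equal priors, one sample seen through the first CSP filter has Bayes error at most $\Lambda^{-1/4}$. Any $n$ independent samples seen through all $d$ beta divergence filters have Bayes error at least $\frac12-\frac12\sqrt n\,d^{-1/4}$.

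**Proof**: See appendix.

For fixed $n$, choosing first $\Lambda$ and then $d$ large brings the two errors arbitrarily close to $0$ and $1/2$. Normalizing by the trace does not help, because rescaling the first channel makes the two traces equal without changing the conclusion.

## 4 Examples

### 4.1 Six Filters

Discriminative sources are already lost with $d=6$ and $\beta=1$, values that occur in the experiments of [3]. Take ten sources. Three have class variances $(0.2,1.8)$, three have $(1.8,0.2)$, and four have $(1,1)$.

Let $\nu_1\le\dots\le\nu_6$ be the eigenvalues of $\mathbf V^\top\boldsymbol\Sigma_1\mathbf V$. By Eq. (11) of [3], the objective is proportional to

$$\prod_k\nu_k^{-1/2}+\prod_k(1-\nu_k)^{-1/2}-16 .$$

Cauchy interlacing gives $\nu_1,\nu_2,\nu_3\in[0.1,0.5]$ and $\nu_4,\nu_5,\nu_6\in[0.5,0.9]$. The expression is strictly convex in each $\nu_k$, so its maxima on this box are at vertices. A vertex with $i$ entries $0.1$ and $j$ entries $0.9$ has the value

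$$8\big(5^{i/2}\,1.8^{-j/2}+5^{j/2}\,1.8^{-i/2}\big)-16 .$$

This is strictly convex in $(i,j)\in[0,3]^2$, so it suffices to compare the corners.

| $(i,j)$ | Sources selected | Objective |
|---|---|---|
| $(0,0)$ | no discriminative source | $0$ |
| $(3,3)$ | all six discriminative sources (CSP) | $\approx58.1$ |
| $(3,0)$ or $(0,3)$ | three discriminative and three noise sources | $\approx76.8$ |

The last row is attained by a coordinate subspace. Hence at every global maximum, three of the six filters have the same variance in both classes.

### 4.2 The Conditions on the Number of Filters

**Proposition**: (a) Every bounded symmetric $f$-divergence with strictly convex $f$, such as Jensen-Shannon divergence, is exact for one filter.

(b) For every $k$ there is a generator outside the family (1) that is exact for $d=2,4,\dots,2k$.

**Proof**: See appendix.

Thus Theorem 2 is false for $d=1$. In Theorem 1, no finite number of values of $d$ can replace "infinitely many".

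## 5 Discussion

Within decomposable divergences, the equivalence between CSP and divergence maximization for all numbers of filters extends to a two-parameter family and no further. Adding the boundedness requirement that motivates beta divergence leaves only Hellinger.

The results concern global maximizers for Gaussian classes with known covariances. They do not contradict the empirical gains in [3], where $\beta$ is cross-validated and the data contain artifacts. Nor do they give finite-sample guarantees for the Hellinger objective. Decomposability is a real restriction, since every objective satisfying the hypothesis of Lemma 1(a) reproduces CSP, whether or not it is an integral of a generator.

## Appendix

### Ray integrals

Write $G(s,\ell)=F(e^{(s+\ell)/2},e^{(s-\ell)/2})$. Let $p_t,q_t$ be the centered normal densities with variances $(1\pm\theta)/2$. With $r=2x^2\cosh^2t$,

$$\Big(\log p_t(x)q_t(x),\ \log\frac{p_t(x)}{q_t(x)}\Big)=z(t)+r(-1,\theta),\qquad z(t)=\Big(\log\frac{\cosh t}{\pi},\,-t\Big).$$

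For $y\in\mathbb R^2$ and $\kappa>0$ define

$$R_\theta^\kappa G(y)=\frac1{\Gamma(\kappa)}\int_0^\infty G\big(y+r(-1,\theta)\big)r^{\kappa-1}dr,\qquad T_tG(y)=\frac{\sqrt{\pi/2}}{\cosh t}\,R^{1/2}_\theta G\big(y+z(t)\big).$$

The operator $T_t$ integrates over one coordinate $x$ with contrast $t$. By Tonelli's theorem,

$$\Phi(t_1,\dots,t_d)=(T_{t_1}\cdots T_{t_d}G)(0). \tag{3}$$

Put $E=e^{s/2}\sinh(\ell/2)=(p-q)/2$. Since $p_t$ and $q_t$ integrate to one, $T_tE=E$.

A *wedge* is a set $K=\{|\ell|\le\rho(M-s)\}$ with $0<\rho<1$ and $M\in\mathbb R$. We use two classes of functions.

- $\mathcal A$ consists of the measurable $H$ with $\int_K|H|(1+|s|)^j<\infty$ for all wedges $K$ and all $j$.
- $\mathcal S^n$ consists of the $C^n$ functions whose derivatives of orders $0,\dots,n$ are $O((1+|s|)^{-j})$ on each wedge, for all $j$.

Both classes are translation invariant and contain $E$. Any wedge can be enlarged so that $\rho>|\theta|$. A ray $y+r(-1,\theta)$ that starts in $K$ then stays in $K$, and $M-s$ grows by $r$ along it. By Fubini's theorem and dominated convergence, the operators $R_\theta^\kappa$ therefore preserve both classes. They commute with each other, with translations and, on $\mathcal S^n$, with derivatives. They also satisfy $R^\kappa_\theta R^{\kappa'}_\theta=R_\theta^{\kappa+\kappa'}$.

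With $R_\theta=R^1_\theta$ and $L_\theta=\partial_s-\theta\partial_\ell$, we have on $\mathcal S^1$

$$L_\theta R_\theta=\mathrm{id},\qquad \partial_\theta R^\kappa_\theta=\kappa\,\partial_\ell R_\theta^{\kappa+1},\qquad R_\theta-R_{\theta'}=(\theta-\theta')\,\partial_\ell R_\theta R_{\theta'}. \tag{4}$$

The first identity also holds on $\mathcal A$ in the sense of distributions.

The next lemma identifies the integrands that whitened Gaussian pairs cannot detect.

**Lemma 3**: Let $H\in\mathcal S^{10}$, and let $\mathcal K$ be an infinite set of integers $k\ge7$. Suppose that $(T_{t_1}^2\cdots T_{t_k}^2H)(0)=0$ whenever $k\in\mathcal K$ and all $|t_i|>1/2$. Then $H$ is a multiple of $E$.

**Proof**: Write $R_i=R_{\theta_i}$, $L_i=L_{\theta_i}$ and $y(\mathbf t)=2\sum_iz(t_i)$. The hypothesis reads

$$(R_1\cdots R_kH)(y(\mathbf t))=0. \tag{5}$$

*Step 1: the points $y(\mathbf t)$ cover the plane.* Let $\Omega_k$ be the set of points $y(\mathbf t)$ with all $|t_i|>1/2$ and $t_1\ne t_2$. The vectors $z'(t)=(\theta,-1)$ at two distinct contrasts are independent, so $\Omega_k$ is open.

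Given $(s,\ell)$, take $t_3,\dots,t_k=1,-1,1,\dots$, with sum $\sigma\in\{0,1\}$. Take $t_{1,2}=-\ell/4-\sigma/2\pm x$ with $x\ge|\ell|+2$. The second coordinate of $y(\mathbf t)$ is then $\ell$. At $x=|\ell|+2$ the first coordinate tends to $-\infty$ as $k\to\infty$, because $\cosh1<\pi$. For fixed $k$ it tends to $+\infty$ as $x\to\infty$. By the intermediate value theorem, $\bigcup_{k\in\mathcal K}\Omega_k=\mathbb R^2$.

*Step 2: a local equation.* We show that $QH=0$, where $Q=\partial_\ell(\partial_\ell^2-\partial_s^2)$. Fix $\mathbf t$ with distinct entries and put $N=R_1\cdots R_kH$. Differentiating (5) in $t_i$ shows that the function

$$\theta\mapsto\Big[\big(2\theta\partial_s-2\partial_\ell+(1-\theta^2)\partial_\ell R_\theta\big)N\Big](y(\mathbf t)) \tag{6}$$

vanishes at $\theta_1,\dots,\theta_k$.

Take its second divided difference at $\theta_i,\theta_j,\theta_m$. By (4), the second divided differences of $R_\theta$ and $\theta R_\theta$ are $\partial_\ell^2R_iR_jR_m$ and $\partial_s\partial_\ell R_iR_jR_m$. Moreover $\theta^2\partial_\ell R_\theta=\theta\partial_sR_\theta-\theta$. Terms that are affine in $\theta$ drop out, and we obtain

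$$(QR_iR_jR_mN)(y(\mathbf t))=0 .$$

Use the triples $\{3,4,5\}$, $\{2,4,5\}$ and $\{1,4,5\}$. They give $(SQR_1\cdots R_5N)(y(\mathbf t))=0$ for $S=L_1L_2$, $L_1L_3$ and $L_2L_3$. These three operators span the homogeneous second-order operators with constant coefficients. We may therefore take $S=L_6L_7$, which yields

$$(R_1^2\cdots R_5^2\,R_8\cdots R_k\,QH)(y(\mathbf t))=0 .$$

The function in the first parentheses does not depend on $t_6,t_7$. Varying these two contrasts moves $y(\mathbf t)$ over a neighborhood, so the function vanishes there. Removing the factors $R_i$ one at a time with the local operators $L_i$ gives $QH(y(\mathbf t))=0$. By continuity the entries of $\mathbf t$ need not be distinct. Step 1 gives $QH=0$ everywhere.

*Step 3: solving it.* We have $H=H_0+H_++H_-$, where

$$H_0=R_0^2(\partial_s^2-\partial_\ell^2)H,\qquad H_\pm=\tfrac12R_0^2\,\partial_\ell(\partial_\ell\pm\partial_s)H,$$

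and $R_0$ is the ray integral with $\theta=0$. Step 2 gives $\partial_\ell H_0=0$ and $(\partial_\ell\mp\partial_s)H_\pm=0$. Thus $H_0=h_0(s)$ and $H_\pm=h_\pm(s\pm\ell)$, for $C^8$ functions that decay rapidly at $-\infty$.

Let $Ih(x)=\int_{-\infty}^xh$. Then $R_\theta$ acts as $I$ on $h_0$ and as $(1\mp\theta)^{-1}I$ on $h_\pm$. At $(s,\ell)=y(\mathbf t)$ we have $\prod_i(1\mp\theta_i)^{-1}=\pi^ke^{(s\mp\ell)/2}$. Multiplying (5) by $e^{-s}$ gives, on $\Omega_k$,

$$e^{-s}(I^kh_0)(s)+\pi^k\sum_\pm e^{-(s\pm\ell)/2}(I^kh_\pm)(s\pm\ell)=0. \tag{7}$$

Each of the operators $\partial_s^2-\partial_\ell^2$ and $\partial_\ell(\partial_\ell\pm\partial_s)$ annihilates two of the three terms. It follows that $(\partial-1)^2I^kh_0=0$ and $(\partial-\frac12)^2I^kh_\pm=0$ on the corresponding open projections of $\Omega_k$. Differentiate $k$ times and use Step 1. Then $(\partial-1)^2h_0=0$ and $(\partial-\frac12)^2h_\pm=0$ on all of $\mathbb R$, so

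$$h_0(x)=(a_0+b_0x)e^x,\qquad h_\pm(x)=(a_\pm+b_\pm x)e^{x/2}.$$

Now (7) becomes

$$a_0+b_0(s-k)+(2\pi)^k\sum_\pm\big(a_\pm+b_\pm(s\pm\ell-2k)\big)=0 .$$

The coefficient of $\ell$ gives $b_+=b_-$. The coefficient of $s$, for two values of $k$, gives $b_0=b_\pm=0$. The constant term, for two values of $k$, gives $a_0=0$ and $a_-=-a_+$. Hence $H=2a_+E$. ∎

### Proof of Theorem 1, (i)⇒(iii)

*Step 1: $G\in\mathcal A$.* Fix a wedge $K$ with parameters $\rho,M$, and choose $t>0$ with $\theta>\rho$ and $\cosh t>\pi$. Let $d\ge4$ be a value for which $D_F$ is exact. Take $d_+=\lceil d/2\rceil$ contrasts $t$ and $d_-=\lfloor d/2\rfloor$ contrasts $-t$. By (3) and Lemma 1(b),

$$\iint_{r_\pm>0} G\big(s_0-r_+-r_-,\ \ell_0+\theta(r_+-r_-)\big)\,r_+^{d_+/2-1}r_-^{d_-/2-1}\,dr_+dr_-<\infty,$$

where $s_0=d\log(\cosh t/\pi)$ and $|\ell_0|\le t$. For large $d$ we have $s_0\ge M+1+t/\rho$. Every $(s,\ell)\in K$ then satisfies $|\ell-\ell_0|\le\rho(s_0-s)$, and so corresponds to $r_\pm\ge\frac12(1-\rho/\theta)(s_0-s)$. Hence $\int_KG\,(s_0-s)^{d/2-2}<\infty$. Since $d$ can be arbitrarily large, $G\in\mathcal A$.

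*Step 2: smoothing.* Choose $\epsilon\in\{0,1\}$ so that $D_F$ is exact for $d=49+\epsilon+2k$ for infinitely many $k\ge7$. Put

$$\tilde G=T_1^{24+\epsilon}\,T_{-1}^{24}\,G .$$

Up to a constant and a translation, $T_1^{24}T_{-1}^{24}$ integrates against $r_+^{11}r_-^{11}\mathbf 1\{r_\pm>0\}$, in the oblique coordinates of Step 1 with $t=1$. This kernel is $C^{10}$, with polynomially bounded derivatives. On a wedge with $\rho>\tanh 1$, the derivatives of orders at most ten of the resulting function are bounded at $(s,\ell)$ by

$$C\int_{K\cap\{s'\le s\}}G(s',\ell')(1+M-s')^{22}\,ds'd\ell'.$$

This decays faster than every power of $|s|$, so $\tilde G\in\mathcal S^{10}$.

By (2) and (3), Lemma 3 applies to $(T_\tau-T_{-\tau})\tilde G$ for $0<\tau<1/2$. Writing $\equiv$ for equality up to a multiple of $E$, we get

$$(T_\tau-T_{-\tau})\tilde G\equiv0. \tag{8}$$

*Step 3: expansion in the weak contrast.* Put $\vartheta=\tanh\tau$. The operators $T_{\pm\tau}$ share a scalar factor and a shift in $s$, and both of these preserve the multiples of $E$. So (8) says that the odd part in $\vartheta$ of $(R_\vartheta^{1/2}\tilde G)(s,\ell-\tau)$ is a multiple of $E$. The same then holds for its Taylor coefficients of orders one and three.

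Let $G_1=R_0^{1/2}\tilde G$, $X=R_0\partial_\ell$ and $A=X/2-\partial_\ell$. By (4), the expansion to third order is that of

$$e^{-\tau\partial_\ell}(1-\vartheta X)^{-1/2}G_1=\exp\Big(\vartheta A+\frac{\vartheta^2}4X^2+\frac{\vartheta^3}6(X^3-2\partial_\ell)+\cdots\Big)G_1,$$

read as a formal power series in commuting operators. Consequently

$$AG_1\equiv0,\qquad \Big(\tfrac16(X^3-2\partial_\ell)+\big(\tfrac14X^2+\tfrac16A^2\big)A\Big)G_1\equiv0 .$$

The operators $\partial_s$, $R_0$ and $\partial_\ell^2$ preserve the multiples of $E$, and hence so do $X^2$ and $A^2$. With $G_2=\partial_\ell G_1$, the two relations become

$$R_0G_2\equiv2G_2,\qquad 0\equiv(R_0^3\partial_\ell^2-2)G_2\equiv(8\partial_\ell^2-2)G_2 .$$

Applying $\partial_s$ to the first one, we arrive at

$$\partial_\ell(2\partial_s-1)G_1\equiv0,\qquad \mathsf PG_1\equiv0. \tag{9}$$

*Step 4: removing the smoothing.* The function $T_0\tilde G$ is a multiple of a shift of $G_1$ in $s$, so it satisfies (9). Applying $T_0T_1^\epsilon$ shows that $T_0^2\,T_1^{24+2\epsilon}\,T_{-1}^{24}G$ satisfies (9) as well. On $\mathcal A$, each $T_t^2$ has a left inverse that is a constant times $L_\theta$ times a translation. This inverse acts on distributions, commutes with derivatives and fixes $E$. Therefore, in distributions,

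$$\partial_\ell(2\partial_s-1)G=c_1E,\qquad \mathsf PG=c_2E .$$

Write $G=e^{s/2}g(s,\ell)$. The first equation is $2\partial_s\partial_\ell g=c_1\sinh(\ell/2)$. Since $g$ is continuous and $g(s,0)=0$, it gives

$$g(s,\ell)=g(0,\ell)+c_1s\,(\cosh(\ell/2)-1).$$

This is nonnegative for all real $s$, so $c_1=0$ and $g$ depends only on $\ell$. The second equation is then $\mathsf Pg=c_2\sinh(\ell/2)$. The zero divergence is not exact, so Lemma 2 applies. ∎

### Proof of Theorem 2

Here $G=e^{s/2}g(\ell)$ with $g(\ell)=e^{-\ell/2}f(e^\ell)$. The operator $T_t$ preserves this form and acts on the factor $g$ by

$$T_tg(\ell)=(\cosh t)^{-1/2}\,\mathbb E\,g(\ell-t+\theta Z^2),\qquad Z\sim\mathcal N(0,1).$$

Put $m=d-1\ge1$ and

$$u(\ell,t)=T_t^mg(\ell)=(\cosh t)^{-m/2}\,\mathbb E\,g(\ell-mt+\theta\chi^2_m).$$

*Step 1: growth and regularity.* Finiteness of $\Phi(t,\dots,t)$ for all real $t$ gives $\int g(\ell)e^{-\gamma|\ell|}d\ell<\infty$ for every $\gamma>1/2$. The function $f(e^\ell)$ is monotone on each side of $0$. Comparing $g(\ell)$ with its integral over the adjacent unit interval away from $0$ yields

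$$g(\ell)\le C_\gamma e^{\gamma|\ell|}\qquad\text{for every }\gamma>1/2. \tag{10}$$

Thus $u$ is continuous on $\mathbb R\times[0,\infty)$ and $u(\cdot,0)=g$.

For $t>0$ we have $u(\ell,t)=\int_0^\infty g(\ell-mt+r)\,\omega(r,t)\,dr$, where $\omega(r,t)=c(t)r^{m/2-1}e^{-r/(2\theta)}$ and $c$ is smooth. For $\varphi\in C_c^\infty(0,\infty)$ put $u_\varphi(\ell)=\int u(\ell,t)\varphi(t)dt$. The substitution $t\mapsto t+\ell/m$ moves all dependence on $\ell$ to the smooth factors. It gives

$$u_\varphi^{(j)}(\ell)=m^{-j}\iint g(\ell-mt+r)\,\partial_t^j\big[\varphi(t)\omega(r,t)\big]\,dr\,dt=O(e^{|\ell|}).$$

So $\ell\mapsto u(\ell,\cdot)$ is a smooth family of distributions on $(0,\infty)$. In particular, its $\ell$-derivatives can be evaluated at any fixed $\ell$.

*Step 2: a hyperbolic equation.* We claim that, for $t>0$,

$$m\,u_{\ell\ell}+u_{\ell t}=\tfrac12\coth t\;u_t+\tfrac m4u. \tag{11}$$

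If $g$ is replaced by $e^{\zeta\ell}$ with $\zeta$ imaginary, then $u=e^{\zeta\ell}\big[e^{-\zeta t}(\cosh t-2\zeta\sinh t)^{-1/2}\big]^m$. Hence $(\coth t-2\zeta)u_t=\frac m2(4\zeta^2-1)u$, which is (11). Fourier inversion gives (11) for smooth compactly supported $g$. Cutting off and mollifying, with (10) as a dominating bound, gives it in distributions for our $g$. By Step 1 it holds at each fixed $\ell$. The coefficients do not depend on $\ell$, so $v=\mathsf Pu$ is also a solution.

*Step 3: Cauchy data.* Apply (2) with $t_1=\dots=t_m=t$ and integrate against $\varphi$. With $\vartheta=\tanh\tau$, this shows that $\mathbb E\,u_\varphi(\vartheta Z^2-\tau)$ is even in $\vartheta$ near $0$. By Step 1 it is smooth there, and its formal Taylor series is $e^{-\tau\partial_\ell}(1-2\vartheta\partial_\ell)^{-1/2}u_\varphi(0)$. The logarithm of this operator series is

$$\vartheta^2\partial_\ell^2+\frac{\vartheta^3}3\mathsf P+2\vartheta^4\partial_\ell^4+\frac{\vartheta^5}5(4\partial_\ell^2+1)\mathsf P+\cdots .$$

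The odd part of the series itself is therefore

$$\frac{\vartheta^3}{3}\mathsf P+\frac{\vartheta^5}{15}(17\partial_\ell^2+3)\mathsf P+\cdots .$$

Since $\varphi$ is arbitrary, $v(0,\cdot)=0$ and $v_{\ell\ell}(0,\cdot)=0$. Equation (11) then gives $\partial_tv_\ell(0,\cdot)=0$, so $v_\ell(0,\cdot)$ is a constant $c/2$. The function $\sinh(\ell/2)$ also solves (11). Thus $w=v-c\sinh(\ell/2)$ is a solution with $w=w_\ell=0$ on the line $\ell=0$.

*Step 4: $w=0$ for $\ell<0$.* We use Holmgren's duality argument. Fix $\ell_0<0$ and a smooth $\psi$ supported in $[t',t'']\subset(0,\infty)$. Consider the adjoint problem

$$m\,\phi_{\ell\ell}+\phi_{\ell t}=-\tfrac12(\phi\coth t)_t+\tfrac m4\phi,\qquad\phi(\ell_0,\cdot)=0,\quad\phi_\ell(\ell_0,\cdot)=\psi .$$

Modify $\coth t$ for $t<t'/2$ so that it is smooth on $\mathbb R$, and bounded together with each derivative.

We use a classical fact [15, Ch. V]. Take a linear second-order equation in two variables, with constant strictly hyperbolic principal part and lower-order coefficients of this kind. For smooth compactly supported Cauchy data on a noncharacteristic line it has a smooth solution. The value at a point depends only on the data between the two characteristics through that point.

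Here the characteristics are $t=\text{const}$ and $\ell-mt=\text{const}$. For $\ell_0\le\ell\le0$ the solution is therefore supported in $t'\le t\le t''+|\ell_0|/m$, where the coefficient was not modified. The two equations show that

$$m\langle w_\ell,\phi\rangle-m\langle w,\phi_\ell\rangle+\langle w_t,\phi\rangle$$

has zero derivative in $\ell$, where the brackets denote pairing in $t$. This quantity is $0$ at $\ell=0$ and $-m\langle w(\ell_0,\cdot),\psi\rangle$ at $\ell=\ell_0$. Hence $w(\ell_0,\cdot)=0$.

*Step 5: back to $g$.* For $\eta\in C_c^\infty(0,1)$ let $h=(\mathsf Pg-c\sinh(\cdot/2))*\eta$. This function is smooth, and $|h|$ obeys bounds of the form (10). The operator $T_t$ fixes $\sinh(\ell/2)$ and commutes with convolution. Thus $T_t^mh=w*\eta$, with convolution in $\ell$, and this vanishes for $\ell<0$ and $t>0$.

Letting $t\to0$ gives $h=0$ on $(-\infty,0)$. With $x=mt-\ell$, the identity $T_t^mh(\ell)=0$ then becomes

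$$\int_0^\infty h(r)\,(1+r/x)^{m/2-1}e^{-r/(2\theta)}\,dr=0\qquad\text{for all }x>mt .$$

Let $x\to\infty$ with $t$ fixed. By dominated convergence, the Laplace transform of $h$ vanishes at $1/(2\theta)$, and hence on all of $(1/2,\infty)$. So $h=0$. Letting $\eta$ tend to the point mass at $0$ gives $\mathsf Pg=c\sinh(\ell/2)$, and Lemma 2 applies. ∎

### Proof of Theorem 3

Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $\mathbf V^\top\boldsymbol\Sigma_1\mathbf V$. By Gaussian integration (Eq. (11) of [3]), $\mathcal L_{F_\beta}$ is a positive constant times

$$\prod_i\phi_1(\nu_i)+\prod_i\phi_2(\nu_i)-\prod_i\phi_3(\nu_i)-\prod_i\phi_4(\nu_i). \tag{12}$$

Here $\phi_1(\nu)=\nu^{-\beta/2}$ and, with $x=\nu/(1-\nu)$,

$$\frac{\phi_2}{\phi_1}=x^{\beta/2},\qquad\frac{\phi_3}{\phi_1}=\sqrt{\frac{(1+\beta)x}{\beta+x}},\qquad\frac{\phi_4}{\phi_1}=x^{\beta/2}\sqrt{\frac{1+\beta}{1+\beta x}}. \tag{13}$$

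(a) Take $D=2d-1$ sources whose whitened class 1 variances are $\delta$ (once), $3/4$ ($d-1$ times) and $1/2$ ($d-1$ times). For small $\delta$, CSP selects the first $d$ of them. As $\delta\to0$, the ratios (13) at $\nu=\delta$ tend to zero. So $\delta^{\beta/2}$ times (12) tends to $(4/3)^{\beta(d-1)/2}$ on the CSP subspace. If the sources with variance $3/4$ are replaced by those with variance $1/2$, it tends to the larger number $2^{\beta(d-1)/2}$.

(b) For large $d$ we have $\lambda\ge1/2$ and $1/\lambda<\Lambda$, so the first CSP filter is $\mathbf e_1$. Put $\nu_0=\lambda/(1+\lambda)$ and $\nu_*=\Lambda/(1+\Lambda)$, and write $\mathbf V^\top=\mathbf{UP}$ as in Lemma 1. The projected eigenvalues are $\nu_0$, repeated $d-1$ times, and

$$\nu=\nu_0+(\nu_*-\nu_0)\|\mathbf{Ue}_1\|^2\in[1/3,\nu_*].$$

Dividing (12) by $\phi_1(\nu_0)^{d-1}$ gives

$$\phi_1(\nu)+\varepsilon_2\phi_2(\nu)-\varepsilon_3\phi_3(\nu)-\varepsilon_4\phi_4(\nu),\qquad\varepsilon_j=\big(\phi_j(\nu_0)/\phi_1(\nu_0)\big)^{d-1}.$$

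At $x=1$ the ratios (13) equal one. Their logarithmic derivatives there are $\frac\beta2$, $\frac\beta{2(1+\beta)}$ and $\frac{\beta^2}{2(1+\beta)}$, which are all positive. Since $\lambda=1-d^{-3/4}$, there is $c_\beta>0$ with $\varepsilon_j\le\exp(-c_\beta d^{1/4})$ for large $d$.

On the fixed interval $[1/3,\nu_*]$ all $\phi_j'$ are bounded and $\phi_1'\le-\beta/2$. For large $d$ the objective is therefore strictly decreasing in $\nu$. It is maximal exactly when $\mathbf{Ue}_1=0$. As $\mathbf P$ is diagonal, this means $\mathrm{span}(\mathbf V)=\mathbf e_1^\perp$.

(c) Along $\mathbf e_1$ the Bayes error is

$$\tfrac12\int\min(p,q)\le\tfrac12\int\sqrt{pq}=\tfrac12\Big(\frac{2\sqrt\Lambda}{1+\Lambda}\Big)^{1/2}\le\Lambda^{-1/4}.$$

On $\mathbf e_1^\perp$ the symmetric KL divergence is $d(1-\lambda)^2/(2\lambda)\le d^{-1/2}$. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ for $n$ samples is at most $\sqrt n\,d^{-1/4}$. The Bayes error is $(1-\mathrm{TV})/2$. ∎

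### Proof of the Proposition

(a) Symmetry makes $\Phi(t)$ even. Let $1\le\lambda'<\lambda$ and $c^2=(\lambda'-1)/(\lambda-1)$. The channel $x\mapsto cx+\sqrt{1-c^2}\,Z$ fixes $\mathcal N(0,1)$ and sends $\mathcal N(0,\lambda)$ to $\mathcal N(0,\lambda')$. Given the output, the likelihood ratio of the input is not almost surely constant. By the strict form of Jensen's inequality, the channel strictly decreases the divergence. So $\Phi$ is strictly increasing in $|t|$, and Lemma 1(a) applies.

(b) Take a nonzero smooth $\eta$ with compact support in $(-\infty,-2k\log2\pi)$. Put $h=\eta^{(k)}$ and

$$N(s,\ell)=h(s+\ell/2)+h(s-\ell/2)-2h(s).$$

For $|c|\le1/2$, the operator $R_\theta^{1/2}$ acts on $h(s+c\ell)$ as $(1-c\theta)^{-1/2}$ times the half-integral $I^{1/2}$. Let $d=2j\le2k$. The right side of (3), applied to $h(s+c\ell)$, is then a multiple of $I^jh=\eta^{(k-j)}$ evaluated at

$$\sum_i\big(\log(\cosh t_i/\pi)-ct_i\big)\ge-d\log2\pi .$$

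This point lies outside the support of $\eta$. Hence $N$ integrates to zero for every whitened Gaussian pair in these dimensions.

Next, $|N|\le C\ell^2$, and $N$ vanishes unless $s\ge-|\ell|/2-C$. In that region $F_{hel}=2e^{s/2}(\cosh(\ell/2)-1)\ge c'\ell^2$ for some $c'>0$. For small $\varepsilon>0$, the function $F_{hel}+\varepsilon N$ is therefore a generator. It has the same objective as $F_{hel}$ for $d=2,4,\dots,2k$, so it is exact for these $d$. Finally, $N$ is nonzero and has compact support in $s$ for each $\ell$. So this generator is not of the form $e^{s/2}g(\ell)$, and it lies outside (1). ∎
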